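\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\W}{\bm{W}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\textbf{Learning Deep ReLU Networks on Arbitrary Data Streams:\\ A Perceptron Theorem for Noise-Injected SGD}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with noise in selected ReLU activity indicators is known to train two-layer networks on linearly separable data, from any initialization and in any order. This paper extends the principle to every depth and to arbitrary data. We run SGD with weight decay on a sum of tree-shaped subnetworks of depth $L$ with fixed inner weights. The noise is drawn once, may be arbitrarily weak, and enters only the backward pass. After a short burn-in, the algorithm competes with \emph{every} depth-$L$ ReLU network of any width, on \emph{every} window of an adversarial data stream. For fixed depth and noise level, its average excess loss over a network of path norm $B$ is at most $2\eps(1+B)$ once the window contains $\mathcal{O}(\eps^{-2L-2})$ samples. On data that some depth-$L$ network separates with margin $\gamma$, it needs $\mathcal{O}(\gamma^{-2L-2})$ updates, and the same bound applies after each change of task. Neither bound depends on the input dimension. The required number of neurons is linear in the dimension and exponential in a power of $1/\eps$. The guarantee fails at every width if the noise is removed. It also fails if the noise is redrawn at every iteration.
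\end{abstract}

\section{Introduction}

The Perceptron convergence theorem \cite{novikoff} asks very little of the training process. Samples may come in any order, the initial weights are arbitrary, and the number of updates does not depend on the dimension. It is enough that the model can separate the data with a margin. Guarantees for neural networks usually ask for much more: a fresh random initialization, a fixed data distribution, and a target that is special or accessible to a kernel. These conditions matter in practice, since networks trained on a succession of tasks accumulate dead units and lose their ability to learn \cite{dohare}.

Wang, Giannakis, and Chen \cite{wgc} found a way to carry the Perceptron argument over to ReLU networks. During backpropagation, they perturb the activity indicator of a neuron only when a larger output of that neuron would reduce the loss. They prove finite convergence for one hidden layer and linearly separable data, and leave multilayer networks open. A full counterpart of the Perceptron theorem would replace linear separability by separability with a network of the same depth. It would then cover the problems for which depth is needed.

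We prove such a theorem. The starting point is that the noise rule of \cite{wgc} has a second consequence. Keeping the true indicators of the harmful neurons bounds the update in terms of the learner's output, as shown there. If the helpful neurons also happen to receive the indicators of a \emph{target} network, then the update makes progress toward that target, whatever the current weights are. Both facts hold in a tree of any depth. Noise that is drawn once gives a small fraction of the subnetworks nearly the right indicators for all time, and SGD amplifies that fraction exponentially fast.

The contributions are the following.
\begin{enumerate}
\item[\textbf{c1)}] A regret bound for noise-injected SGD against all depth-$L$ ReLU networks of bounded path norm, valid for every initialization and on every window of every stream after a burn-in (Theorem \ref{th:main}).
\item[\textbf{c2)}] A Perceptron convergence theorem at every depth, and distribution-free generalization from polynomially many samples (Corollaries \ref{co:perc} and \ref{co:gen}).
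\item[\textbf{c3)}] Examples showing that the regret bound is false without noise, and false with independently redrawn noise (Theorem \ref{th:lower}).
\end{enumerate}
The polynomial bounds count iterations and samples. Each iteration is expensive, because the trained network is exponentially wide in the accuracy parameter. The networks it competes with may be fully connected, but the trained network is a sum of trees whose inner weights are fixed, as the second layer is in \cite{wgc}.

Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:form} sets up the problem. Section \ref{sec:main} contains the algorithm and its analysis. Section \ref{sec:gen} treats generalization, and Section \ref{sec:conc} concludes. The theorems are proved in the Appendix.

\emph{Notation:} Vectors and matrices are set in boldface. We write $\sigma(z)=\max\{0,z\}$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Logarithms are natural.

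\section{Related Work}\label{sec:rel}

For linearly separable data, Perceptron-type bounds were obtained for two-layer leaky ReLU networks in \cite{bgms} and for ReLU networks in \cite{wgc}. The rule for where to inject noise, and the two-layer case of our Lemma \ref{le:sides}(a), are due to \cite{wgc}. Beyond linear separability, margin bounds \cite{ji,telgarsky} and regret bounds \cite{cmlh} for SGD are available relative to the tangent kernel at initialization. Such fixed features can be inefficient even for a single ReLU neuron \cite{ys}.

The closest results outside the kernel regime concern two layers and a fixed objective. Chizat and Bach \cite{cb} identify the limit of the infinite-width gradient flow as the maximum margin network, assuming convergence. Wei et al.\ \cite{wei} prove a polynomial rate at infinite width for smooth activations, by continually re-initializing a fraction of the neurons. The exponential growth of rare useful neurons is central to their proof and to ours. Telgarsky \cite{telgarsky} obtains global margins at width exponential in the dimension when neurons cannot rotate. Birth and death steps yield dimension-dependent rates in \cite{fsp}. Distribution-free feature learning has recently been established for particular Boolean classes \cite{barzilai,clw}, and \cite{barzilai} also exploits rare patterns of injected noise. Results for deeper models cover hierarchical targets \cite{daniely26}, or networks and initial weights engineered to emulate another algorithm \cite{as}. We know of no earlier guarantee for SGD against all norm-bounded networks on adversarial streams, even with two layers.

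Norm-bounded deep networks are known to be learnable by other means, such as boosting with random initializations \cite{zlwj}. Online learnability, with a better rate than ours, follows from a minimax argument \cite{rst}. Our concern is whether a small perturbation of backpropagation suffices.

Several ingredients have precedents. Fixed random gates appear in gated linear models \cite{fiat}, where they also replace the forward activations. The path norm is from \cite{nts}, and approximation of deep networks by sampled trees is from \cite{ew}. Regret on all intervals is studied in \cite{hs}, and keeping weights above a floor in order to track changes goes back to \cite{lw}. Gradient descent on a product of parameters can imitate multiplicative updates \cite{aw,glh}. The passage from exponential growth to regret underlies coin betting \cite{op}.

\section{Problem Formulation}\label{sec:form}

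Let $\mathcal{X}=\{\x\in\R^d:\|\x\|_2\le1\}$. At time $t=0,1,\ldots$ the learner holds a network $f_t$, receives an input $\x_t\in\mathcal{X}$ and a loss $\ell_t$, and pays $\ell_t(f_t(\x_t))$. We assume only that
\begin{equation}\label{eq:loss}
\ell_t:\R\to[0,\infty)\ \text{ is convex and $1$-Lipschitz, with }\ \ell_t(0)\le1 .
\end{equation}
This covers the hinge, logistic, and absolute losses with labels in $[-1,1]$. The stream may be chosen by an adversary who sees the weights and the noise.

\paragraph{The benchmark.} Fix $L\ge2$. Let $\mathcal{F}_L$ consist of all scalar-valued networks
\[
f(\x)=\bm{A}_L\,\sigma(\bm{A}_{L-1}\cdots\sigma(\bm{A}_1\x))
\]
with arbitrary finite widths. The path norm of such a network is $\|f\|:=|\bm{A}_L|\cdots|\bm{A}_2|\,\bm{n}$, where absolute values are entry-wise and $\bm{n}$ lists the Euclidean norms of the rows of $\bm{A}_1$. Biases can be included through a constant input coordinate. For $L=2$ this is the usual norm $\sum_j|v_j|\|\w_j\|_2$. Depth matters here: some depth-three networks of polynomial size and weights cannot be approximated by two-layer networks of polynomial size and weights \cite{daniely17}.

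\paragraph{The trained network.} Put $H=L-2$ and let $m$ be even. A \emph{branch} is a complete $m$-ary tree of height $H$ whose nodes are ReLU neurons. It has $M=m^H$ leaves, whose weight vectors $\w_1,\ldots,\w_M$ are the rows of $\W\in\R^{M\times d}$. Each non-root node $\nu$ carries a fixed sign $\chi_\nu$, and half of the children of every inner node carry each sign. The pre-activations are
\[
z_i(\W;\x)=\w_i^\top\x\quad\text{at a leaf $i$},\qquad
z_\nu(\W;\x)=\frac1{\sqrt m}\sum_{\nu'\text{ child of }\nu}\chi_{\nu'}\,\sigma(z_{\nu'}(\W;\x))\quad\text{otherwise}.
\]
The branch outputs $\phi(\W;\x):=\sigma(z_{\rm root}(\W;\x))$. The learner is the depth-$L$ ReLU network
\begin{equation}\label{eq:net}
f_t(\x)=\sum_{j=1}^k v_j^t\,\phi(\W_j^t;\x),
\end{equation}
in which $k$ is even and all $v_j$ and $\W_j$ are trained. For $L=2$, this is the ordinary two-layer network with both layers trained. For $L=3$, each branch is a network of the kind studied in \cite{wgc}, followed by a ReLU. Fixing the magnitudes of the inner weights costs no expressive power, since in a tree they can be absorbed into the leaves.

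\paragraph{Backpropagation with prescribed indicators.} The \emph{polarity} $\pi_\nu$ of a node is the product of the signs on its path from the root, with $\pi_{\rm root}=1$. The \emph{true indicator} of $\W$ at $\nu$ is $\mathds{1}_{\{z_\nu(\W;\x)\ge0\}}$. Given any indicators $\bm{g}=(g_\nu)$ with values in $\{0,1\}$, backpropagation through a branch returns the matrix $\bG(\bm{g},\x)$ whose $i$-th row is
\[
\frac{\pi_i}{\sqrt M}\Big(\prod_{\nu\text{ on the path from the root to }i}g_\nu\Big)\x^\top .
\]
Both ends of the path are included in the product. Thus $\ip{\bG(\bm{g},\x)}{\W}$ is the output of the branch when each ReLU is replaced by $z\mapsto g_\nu z$. With the true indicators, $\bG$ is the usual gradient of $\phi$. The Cauchy--Schwarz inequality, applied at each inner node, gives
\begin{equation}\label{eq:lip}
|\ip{\bG(\bm{g},\x)}{\W}|\le\|\W\x\|_2,\qquad |\phi(\W;\x)-\phi(\W';\x)|\le\|(\W-\W')\x\|_2 .
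\end{equation}
In particular, $\|\bG\|_F\le1$ and $|\phi(\W;\x)|\le\|\W\|_F$. Multiplying $\W$ by a positive number multiplies $\phi$ by that number and preserves the true indicators.

\section{Main Results}\label{sec:main}

\subsection{Algorithm}

Let $-c_t$ be a subgradient of $\ell_t$ at $f_t(\x_t)$, so that $|c_t|\le1$. For the hinge loss we take $c_t=y_t\mathds{1}_{\{y_tf_t(\x_t)<1\}}$. Node $\nu$ of branch $j$ is \emph{helpful} at time $t$ if $c_tv_j^t\pi_\nu>0$. Algorithm \ref{alg} reads the indicators of the helpful nodes from a randomly perturbed copy of the branch. All other nodes keep their true indicators.

Given an accuracy $\eps\in(0,1]$, let $m$ be the least positive even integer with $m\ge4H^2/\eps^2$, and set
\begin{equation}\label{eq:par}
\alpha=\frac{\eps}{10\cdot2^{H/2}},\qquad \lambda=\alpha^2,\qquad 0<\eta\le\frac{\alpha^2}{16},\qquad v_{\min}=\sqrt{\frac{\alpha}{k}} .
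\end{equation}
The output weights keep fixed signs $\chi_j$, equal to $+1$ for $j\le k/2$ and to $-1$ otherwise. We write $\widehat{\W}=\W/\|\W\|_F$, with $\widehat{\bm{0}}=\bm{0}$.

\begin{algorithm}[t]
\caption{SGD with persistently perturbed activity indicators.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the parameters \eqref{eq:par} and a noise level $s>0$.
\STATE \textbf{Initialize} with any $\W_j^0$ and any $v_j^0$ satisfying $\chi_jv_j^0\ge v_{\min}$.
\STATE \textbf{Draw once} $\bXi_1,\ldots,\bXi_k\in\R^{M\times d}$ with independent $\mathcal{N}(0,1)$ entries.
\FOR{$t=0,1,2,\ldots$}
\STATE Receive $(\x_t,\ell_t)$, and compute $c_t$ from the unperturbed output $f_t(\x_t)$.
\STATE For each branch $j$, let $\bm{g}_j^t$ consist of the true indicators of $\widehat{\W}_j^t+s\bXi_j$ at the helpful nodes, and those of $\W_j^t$ elsewhere. Put $\bG_j^t=\bG(\bm{g}_j^t,\x_t)$.
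\STATE \textbf{Update}
\begin{align*}
\W_j^{t+1}&=(1-3\eta)\W_j^t+\eta c_tv_j^t\,\bG_j^t,\\
\tilde v_j^{t+1}&=(1-\eta\lambda)v_j^t+\eta c_t\,\phi(\W_j^t;\x_t),\qquad
v_j^{t+1}=\chi_j\max\{v_{\min},\,\chi_j\tilde v_j^{t+1}\}.
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $s=0$, Algorithm \ref{alg} is SGD with a constant step size on the loss plus the weight decay $\frac\lambda2\sum_jv_j^2+\frac32\sum_j\|\W_j\|_F^2$, projected onto the constraints $\chi_jv_j\ge v_{\min}$. No neuron is ever reset, and no sample is stored.
\end{remark}

\begin{remark}
The perturbation costs one extra forward pass, and it enters neither the prediction nor the loss. In \cite{wgc} the noise is redrawn at every iteration. Here each branch keeps its matrix $\bXi_j$ forever. Theorem \ref{th:lower} shows that this difference matters.
\end{remark}

\subsection{Convergence analysis}

Let $N_t:=\sum_j\big((v_j^t)^2+\|\W_j^t\|_F^2\big)$, and define
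\begin{equation}\label{eq:T}
R:=\frac{2}{\alpha}\Big(\frac1s+3\sqrt M\Big),\qquad
T_\ast:=\Big\lceil\frac{R^2}{\eta\alpha^2}\Big\rceil,\qquad
t_0:=\Big\lceil\frac{1}{\eta\lambda}\log\frac{N_0}{v_{\min}^2}\Big\rceil .
\end{equation}
If $N_0\le1$ and $\|\W_j^0\|_F\le|v_j^0|$ for all $j$, we set $t_0:=0$ instead. This applies to the \emph{default initialization} $\W_j^0=\bm{0}$, $v_j^0=\chi_jv_{\min}$. A \emph{window} is a finite set of consecutive times, all at least $t_0$.

\begin{theorem}[\textbf{Optimality on every window}]\label{th:main}
Let $L\ge2$, $\eps\in(0,1]$, $s>0$, and $\beta\in(0,1)$. Suppose that
\begin{equation}\label{eq:k}
k\ge16\,e^{R^2}\Big(Md\log\frac3\alpha+\log\frac4\beta\Big).
\end{equation}
There is an event $\mathcal{E}$ of probability at least $1-\beta$, depending only on $\bXi_1,\ldots,\bXi_k$, on which the following holds. For every initialization, every stream obeying \eqref{eq:loss}, every window $\I$, and every $f\in\mathcal{F}_L$, Algorithm \ref{alg} satisfies
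\begin{align}
\sum_{t\in\I}c_tf(\x_t)&\le\eps\,\|f\|\,(|\I|+T_\ast),\label{eq:corr}\\
\sum_{t\in\I}\ell_t(f_t(\x_t))-\sum_{t\in\I}\ell_t(f(\x_t))&\le\eps\,(1+\|f\|)\,(|\I|+T_\ast).\label{eq:regret}
\end{align}
\end{theorem}

For fixed $L$ and $s$, and with $\eta=\alpha^2/16$, we have
\[
T_\ast=\mathcal{O}(\eps^{-2L-2}),\qquad t_0=\mathcal{O}\big(\eps^{-4}\log(kN_0/\alpha)\big),
\]
and \eqref{eq:k} asks for $(d+\log\frac1\beta)\exp(\mathcal{O}(\eps^{-2L+2}))$ neurons. The quantity $T_\ast$ does not depend on $d$, on $k$, on the initialization, or on the position of the window. It remains polynomial in $1/\eps$ when $s$ is polynomially small. The algorithm does not need to know $\|f\|$. Tuning $\eps$ to a window length $T$ gives regret $\mathcal{O}\big((1+\|f\|)T^{1-1/(2L+2)}\big)$ on all windows of that length.

To obtain finite convergence, we use the hinge loss and skip the whole iteration, including the weight decay, whenever $y_tf_t(\x_t)\ge1$. We call this the \emph{conservative} form of the algorithm. Samples with labels $y\in\{-1,1\}$ have \emph{depth-$L$ margin} $\gamma$ if some $f\in\mathcal{F}_L$ with $\|f\|\le1$ satisfies $yf(\x)\ge\gamma$ on all of them.

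\begin{corollary}[\textbf{Perceptron theorem at every depth}]\label{co:perc}
Let $\gamma\in(0,1]$ and $\eps=\gamma/2$, and suppose that \eqref{eq:k} and $\mathcal{E}$ hold. Apart from its first $t_0$ updates, the conservative algorithm makes at most $T_\ast$ updates during any stretch of the stream that has depth-$L$ margin $\gamma$. In particular, when it cycles through a training set with this margin, it reaches zero hinge loss after at most $t_0+T_\ast$ updates.
\end{corollary}

\begin{proof}
The iterations that are not skipped form a run of Algorithm \ref{alg} with $c_t=y_t$. The updates being counted form a window $\I$ of this run. For the separating network, \eqref{eq:corr} gives $\gamma|\I|\le\frac\gamma2(|\I|+T_\ast)$.
\end{proof}

Thus every task in an endless sequence obeys the same update bound, although the algorithm is never told that the task has changed.

We outline the proof of Theorem \ref{th:main}, which is given in Appendix \ref{app:main}. Like the Perceptron proof, it compares an upper and a lower bound on the weights. Since only helpful nodes are perturbed, $c_tv_j^t\ip{\bG_j^t}{\W_j^t}\le c_tv_j^t\phi(\W_j^t;\x_t)$. Together with the weight decay, this keeps $N_t$ bounded.

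For the lower bound, fix branch weights $\bU$ of unit norm. A fraction of order at least $e^{-R^2}$ of the branches have $\ip{\bXi_j}{\bU}\ge R$. Their helpful nodes behave nearly as they would under $\bU$, so the \emph{reverse} inequality nearly holds with $\bU$ in place of $\W_j^t$. The potential
\begin{equation}\label{eq:psi}
\Psi(a,\W):=\log a-\tfrac12\big\|\W/a-\alpha\bU\big\|_F^2,\qquad a=|v_j|,
\end{equation}
then shows that their output weights grow exponentially in the accumulated correlation between $\chi_jc_t$ and $\phi(\bU;\x_t)$. These weights start above $v_{\min}$ and stay bounded, so the correlation must be small. Every depth-$L$ network is close to a signed mixture of branches, which yields \eqref{eq:corr}. Convexity of the losses then yields \eqref{eq:regret}.

\subsection{Lower bound}

The next theorem shows that width alone does not explain Theorem \ref{th:main}. Both parts use $L=2$, the hinge loss, and the parameters \eqref{eq:par}. The proof is in Appendix \ref{app:lower}.

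\begin{theorem}[\textbf{Failure without persistent noise}]\label{th:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $s=0$ and $d=2$. For every $k$ and every initialization, there is a stream of three distinct samples on which Algorithm \ref{alg} has loss at least $1$ at all sufficiently large times, while a network of path norm $2$ has zero loss.
\item[(ii)] Let $s>0$ and $\eps\le\min\{1,s\}/25600$. Suppose that the $\bXi_j$ are redrawn independently at every iteration, and use the default initialization. There are a dimension $d$ and an i.i.d.\ stream on which a network of path norm $1/(2\eps)$ has zero loss, and yet, for every $T$, the probability that the algorithm has loss above $0.9$ at each of the first $T$ iterations tends to $1$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) violates \eqref{eq:regret} whenever $\eps<1/3$. Part (ii) violates it once $T>2T_\ast$, since $\eps(1+\|f\|)<0.6$.

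A superpolynomial network size is also to be expected. Polynomial-size DNF formulas have inverse-polynomial depth-two margin. If Corollary \ref{co:perc} held with $k$ polynomial in $d$ and $1/\gamma$, they would be learnable in polynomial time. This is impossible if local pseudorandom generators with polynomial stretch exist \cite{dv}. We do not claim that the exponents in \eqref{eq:T} and \eqref{eq:k} are optimal.

\section{Generalization}\label{sec:gen}

Since Theorem \ref{th:main} allows an arbitrary past, the standard online-to-batch \cite{ccg} and compression \cite{lwcomp} arguments apply whatever the network was trained on before.

\begin{corollary}[\textbf{Generalization}]\label{co:gen}
Assume \eqref{eq:k}, and fix noise matrices in $\mathcal{E}$ and an initialization.
\begin{enumerate}
\item[(a)] Fix the stream up to a time $t_1\ge t_0$. Let the next $n\ge T_\ast$ pairs $(\x_t,\ell_t)$ be i.i.d.\ from any distribution $\mathcal{D}$ obeying \eqref{eq:loss}, with risk $L_{\mathcal{D}}(f):=\E\,\ell(f(\x))$. Then $\bar f:=\frac1n\sum_{t=t_1}^{t_1+n-1}f_t$ satisfies
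\[
\E\,L_{\mathcal{D}}(\bar f)\le\inf_{f\in\mathcal{F}_L}\big\{L_{\mathcal{D}}(f)+2\eps(1+\|f\|)\big\}.
\]
\item[(b)] Let $\eps=\gamma/2$ and $K=t_0+T_\ast$. Draw $n>K$ samples independently from a distribution whose support has depth-$L$ margin $\gamma$, and cycle the conservative algorithm through them until it stops updating. With probability at least $1-\delta$, its misclassification probability is at most
\[
\frac{K\log(n+1)+\log(1/\delta)}{n-K}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The network $f_t$ is independent of $(\x_t,\ell_t)$. Take expectations in \eqref{eq:regret}, divide by $n$, and use the convexity of $L_{\mathcal{D}}$.

(b) By Corollary \ref{co:perc}, the output classifies all $n$ samples correctly and is determined by the sequence of at most $K$ samples that caused updates. There are at most $(n+1)^K$ such index sequences. The network obtained by updating along a fixed sequence is independent of at least $n-K$ other samples. If its error exceeds $\tau$, it is correct on all of them with probability at most $e^{-\tau(n-K)}$. A union bound completes the proof.
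\end{proof}

\section{Conclusions}\label{sec:conc}

Perturbing the activity indicators of helpful neurons is useful well beyond linearly separable data. When the perturbation is drawn once and the network is wide enough, SGD competes with all norm-bounded ReLU networks of the same depth. It needs polynomially many samples, tolerates any data order and any initial weights, and keeps this ability indefinitely. The proof uses the tree structure to give each neuron a single polarity, and the fixed inner weights to keep each branch homogeneous of degree one. It remains open whether a comparable theorem holds for a fully connected learner with all layers trained, and whether the exponent $2L+2$ can be made independent of the depth.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We use five lemmas, proved in Appendices \ref{app:sides}--\ref{app:tree}. Throughout, \eqref{eq:par} and \eqref{eq:T} give $\alpha\le1/10$, $\eta\le\lambda/16\le1/1600$, and $R\ge6/\alpha$.

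\begin{lemma}\label{le:sides}
Let $b\in\R$, $\x\in\mathcal{X}$, $\W\in\R^{M\times d}$, and $\bG=\bG(\bm{g},\x)$.
\begin{enumerate}
\item[(a)] If $g_\nu$ is the true indicator of $\W$ wherever $b\pi_\nu<0$, then $b\ip{\bG}{\W}\le b\,\phi(\W;\x)$.
\item[(b)] If $g_\nu$ is the true indicator of $\W$ wherever $b\pi_\nu>0$, then $b\ip{\bG}{\W}\ge b\,\phi(\W;\x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:norm}
For all $t\ge0$,
\begin{equation}\label{eq:energy}
N_{t+1}\le(1-\eta\lambda)N_t+4\eta\,c_tf_t(\x_t)+2\eta\alpha .
\end{equation}
For all $t\ge t_0$, we have $N_t\le6/\alpha^2$ and $\|\W_j^t\|_F\le|v_j^t|$ for every $j$.
\end{lemma}

\begin{lemma}\label{le:pot}
Let $\|\bU\|_F=1$ and define $\Psi$ by \eqref{eq:psi}. For every $j$ and every $t\ge t_0$,
\[
\Psi(|v_j^{t+1}|,\W_j^{t+1})-\Psi(|v_j^t|,\W_j^t)\ge\eta\alpha\big(\chi_jc_t\ip{\bG_j^t}{\bU}-3\alpha\big).
\]
\end{lemma}

Fix an $\alpha$-net $\mathcal{U}$ of the unit Frobenius sphere in $\R^{M\times d}$, with $|\mathcal{U}|\le(3/\alpha)^{Md}$. The next lemma defines the event $\mathcal{E}$.

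\begin{lemma}\label{le:noise}
Under \eqref{eq:k}, the following event $\mathcal{E}$ has probability at least $1-\beta$. For all $\bU\in\mathcal{U}$ and $\chi\in\{-1,1\}$, the set $\J=\{j:\chi_j=\chi,\ \ip{\bXi_j}{\bU}\ge R\}$ and the matrices $\bXi_j^\perp=\bXi_j-\ip{\bXi_j}{\bU}\bU$ satisfy
\[
|\J|\ge\frac k4e^{-R^2},\qquad \sup_{\x\in\mathcal{X}}\frac1{|\J|}\sum_{j\in\J}\|\bXi_j^\perp\x\|_2\le3\sqrt M .
\]
\end{lemma}

Let $\mathcal{H}_0=\{\x\mapsto\bm{u}^\top\x:\|\bm{u}\|_2\le1\}$. Let $\mathcal{H}_{l}$ consist of the finite sums $\sum_ib_i\sigma(h_i)$ with $h_i\in\mathcal{H}_{l-1}$ and $\sum_i|b_i|\le1$. All these functions are bounded by $1$ on $\mathcal{X}$. The last lemma is a version of the sampling argument of \cite{ew}.

\begin{lemma}\label{le:tree}
For each $h\in\mathcal{H}_l$ there are random leaf weights $\bU$ for the tree of height $l$ such that $\|\bU\|_F\le2^{l/2}$ always, and $\E|z_{\rm root}(\bU;\x)-h(\x)|\le l/\sqrt m$ for every $\x\in\mathcal{X}$.
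\end{lemma}

Assume $\mathcal{E}$. Fix an initialization, a stream, and a window $\I=\{t_1,\ldots,t_2-1\}$. The run of the algorithm is now deterministic.

\emph{Step 1: some branches follow $\bU$.} Fix $\bU\in\mathcal{U}$ and $\chi\in\{-1,1\}$. Let $\J$ be as in Lemma \ref{le:noise}, and put $b_t=\chi c_t$. For $j\in\J$, let $\tau_j=\ip{\bXi_j}{\bU}\ge R$. Then
\[
\widehat{\W}_j^t+s\bXi_j=s\tau_j(\bU+\bm{\Delta}_j^t),\qquad \bm{\Delta}_j^t:=\frac{\widehat{\W}_j^t/s+\bXi_j^\perp}{\tau_j}.
\]
The helpful nodes of branch $j$ are those with $b_t\pi_\nu>0$, and they carry the true indicators of $\bU+\bm{\Delta}_j^t$. Lemma \ref{le:sides}(b), applied to this matrix, and the two bounds in \eqref{eq:lip} give
\[
b_t\ip{\bG_j^t}{\bU}\ge b_t\phi(\bU+\bm{\Delta}_j^t;\x_t)-\|\bm{\Delta}_j^t\x_t\|_2\ge b_t\phi(\bU;\x_t)-2\|\bm{\Delta}_j^t\x_t\|_2 .
\]
On $\mathcal{E}$, the average of $2\|\bm{\Delta}_j^t\x_t\|_2$ over $\J$ is at most $2(1/s+3\sqrt M)/R=\alpha$. Hence
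\begin{equation}\label{eq:follow}
b_t\phi(\bU;\x_t)\le\alpha+\frac1{|\J|}\sum_{j\in\J}b_t\ip{\bG_j^t}{\bU}.
\end{equation}

\emph{Step 2: no branch function correlates strongly with $c_t$.} We always have $\Psi(a,\W)\le\log a$. At time $t_1$, Lemma \ref{le:norm} gives $\Psi\ge\log v_{\min}-\frac12(1+\alpha)^2\ge\log v_{\min}-1$. Summing Lemma \ref{le:pot} over $\I$ therefore yields, for $j\in\J$,
\begin{equation}\label{eq:tele}
\sum_{t\in\I}b_t\ip{\bG_j^t}{\bU}\le3\alpha|\I|+\frac1{\eta\alpha}\Big(1+\log\frac{|v_j^{t_2}|}{v_{\min}}\Big).
\end{equation}
By concavity of the logarithm, Lemmas \ref{le:norm} and \ref{le:noise}, and $R\ge6/\alpha$,
\[
1+\frac1{|\J|}\sum_{j\in\J}\log\frac{|v_j^{t_2}|}{v_{\min}}\le1+\frac12\log\frac{N_{t_2}}{|\J|v_{\min}^2}\le1+\frac{R^2}2+\frac12\log\frac{24}{\alpha^3}\le R^2 .
\]
Averaging \eqref{eq:tele} over $\J$ and using \eqref{eq:follow}, we obtain
\[
\chi\sum_{t\in\I}c_t\phi(\bU;\x_t)\le4\alpha|\I|+\frac{R^2}{\eta\alpha}.
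\]
This holds for both signs and every point of the net. By \eqref{eq:lip}, passing to an arbitrary unit matrix costs at most $\alpha|\I|$. Homogeneity then gives
\begin{equation}\label{eq:branch}
\Big|\sum_{t\in\I}c_t\phi(\bU;\x_t)\Big|\le\|\bU\|_F\Big(5\alpha|\I|+\frac{R^2}{\eta\alpha}\Big)\qquad\text{for all }\bU\in\R^{M\times d}.
\end{equation}

\emph{Step 3: general networks.} Let $h\in\mathcal{H}_H$, and take $\bU$ from Lemma \ref{le:tree}. Since $\sigma$ is $1$-Lipschitz, $|\sigma(h(\x))-\E\,\phi(\bU;\x)|\le H/\sqrt m\le\eps/2$ on $\mathcal{X}$. Since $2^{H/2}\alpha=\eps/10$, \eqref{eq:branch} implies
\begin{equation}\label{eq:atom}
\Big|\sum_{t\in\I}c_t\sigma(h(\x_t))\Big|\le\frac\eps2|\I|+\frac\eps2|\I|+\frac{\eps R^2}{10\eta\alpha^2}\le\eps(|\I|+T_\ast).
\end{equation}
Now let $f\in\mathcal{F}_L$. By induction over the layers, the pre-activation of a neuron in layer $l+1$ equals the path norm of the subnetwork feeding it times a member of $\mathcal{H}_l$. Indeed, $\sum_ia_i\sigma(P_ih_i)=\sum_ia_iP_i\sigma(h_i)$ for $P_i\ge0$, and $\sum_i|a_i|P_i$ is the new path norm. Thus $f=\sum_ib_i\sigma(h_i)$ with $h_i\in\mathcal{H}_H$ and $\sum_i|b_i|=\|f\|$. So \eqref{eq:corr} follows from \eqref{eq:atom}.

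\emph{Step 4: regret.} Convexity gives $\ell_t(f_t(\x_t))-\ell_t(f(\x_t))\le c_tf(\x_t)-c_tf_t(\x_t)$. Summing \eqref{eq:energy} over $\I$ gives
\[
-\sum_{t\in\I}c_tf_t(\x_t)\le\frac{N_{t_1}}{4\eta}+\frac\alpha2|\I|\le\frac{3}{2\eta\alpha^2}+\frac\alpha2|\I|\le\eps(|\I|+T_\ast),
\]
where the last step uses $\eps R^2\ge3/2$. Adding \eqref{eq:corr} proves \eqref{eq:regret}. \qed

\section{Proof of Lemma \ref{le:sides}}\label{app:sides}

Part (b) is part (a) for $-b$, and the case $b=0$ is trivial. For (a), write $z_\nu$ for the true pre-activations. Write $\bar z_\nu$ for those obtained when each ReLU is replaced by $z\mapsto g_\nu z$. We show, from the leaves upward, that
\begin{equation}\label{eq:ind}
b\pi_\nu\,g_\nu\bar z_\nu\le b\pi_\nu\,\sigma(z_\nu).
\end{equation}
First, $b\pi_\nu\bar z_\nu\le b\pi_\nu z_\nu$. At a leaf this is an equality. At an inner node it follows by summing \eqref{eq:ind} over the children, because $\pi_{\nu'}=\pi_\nu\chi_{\nu'}$. Multiplying by $g_\nu\ge0$ gives $b\pi_\nu g_\nu\bar z_\nu\le b\pi_\nu g_\nu z_\nu$. If $b\pi_\nu>0$, we conclude with $g_\nu z_\nu\le\sigma(z_\nu)$. If $b\pi_\nu<0$, then $g_\nu z_\nu=\sigma(z_\nu)$ by hypothesis. At the root, \eqref{eq:ind} is the assertion. \qed

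\section{Proof of Lemma \ref{le:norm}}

Fix a branch and a time, drop both indices, and mark the next iterate by a plus sign. Write $\phi=\phi(\W;\x)$. Lemma \ref{le:sides}(a) with $b=cv$ gives $cv\ip{\bG}{\W}\le cv\phi$. Expanding the squares, we find
\begin{align*}
\|\W^+\|_F^2&\le\|\W\|_F^2+2\eta\big(cv\phi-3\|\W\|_F^2\big)+2\eta^2\big(v^2+9\|\W\|_F^2\big),\\
(\tilde v^+)^2&\le v^2+2\eta\big(cv\phi-\lambda v^2\big)+2\eta^2\big(\|\W\|_F^2+v^2\big).
\end{align*}
We have $\chi\tilde v^+\ge(1-\eta\lambda)v_{\min}-\eta\|\W\|_F$. If the projection changes $\tilde v^+$, then $|v^+|=v_{\min}$, and so
\[
(v^+)^2-(\tilde v^+)^2\le2v_{\min}(v_{\min}-\chi\tilde v^+)\le2\eta v_{\min}\big(\lambda v_{\min}+\|\W\|_F\big)\le2\eta v_{\min}^2+\eta\|\W\|_F^2 .
\]
The final bound is trivial if the projection does nothing. In the sum of the three bounds, $v^2$ has coefficient $1-2\eta\lambda+4\eta^2$, and $\|\W\|_F^2$ has coefficient $1-5\eta+20\eta^2$. Both are at most $1-\eta\lambda$. Summing over the branches and using $kv_{\min}^2=\alpha$ proves \eqref{eq:energy}.

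By convexity and \eqref{eq:loss}, $c_tf_t(\x_t)\le\ell_t(0)-\ell_t(f_t(\x_t))\le1$. Thus $N_t\le(1-\eta\lambda)^tN_0+5/\lambda$. For $t\ge t_0$ the first term is at most $1$, so $N_t\le6/\alpha^2$.

Finally,
\[
\|\W^+\|_F\le(1-3\eta)\|\W\|_F+\eta|v|\le(1-2\eta)\max\{\|\W\|_F,|v|\}.
\]
If $\|\W\|_F\le|v|$, then $|v^+|\ge(1-\eta\lambda-\eta)|v|\ge(1-2\eta)|v|\ge\|\W^+\|_F$. So this inequality persists once it holds, which settles the case $t_0=0$. Otherwise, suppose that it fails at all times $0,\ldots,t_0$. Then $\|\W^{t_0}\|_F^2\le e^{-4\eta t_0}N_0\le v_{\min}^2$, which contradicts its failure at $t_0$. \qed

\section{Proof of Lemma \ref{le:pot}}

We again drop the indices. Put $a=|v|$, $b=\chi c$, $\bZ=\W/a$, and $q=b\,\phi(\bZ;\x)$. Lemma \ref{le:norm} gives $\|\bZ\|_F\le1$, and hence $|q|\le1$. Before the projection, the new output weight has magnitude $\chi\tilde v^+=\rho a$, where $\rho=1+\eta(q-\lambda)\in[1-2\eta,1+\eta]$. Moreover,
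\[
\frac{\W^+}{\rho a}=\bZ+\frac\eta\rho(b\bG-\theta\bZ),\qquad \theta:=3-\lambda+q\in[1,4].
\]
We have $\log\rho\ge1-1/\rho=\eta(q-\lambda)/\rho$ and $\|b\bG-\theta\bZ\|_F\le5$. Expanding the square in \eqref{eq:psi} gives
\[
\Psi(\rho a,\W^+)-\Psi(a,\W)\ge\frac\eta\rho\Big[\big(q-b\ip{\bG}{\bZ}\big)+\alpha b\ip{\bG}{\bU}-\lambda+\theta\ip{\bZ}{\bZ-\alpha\bU}\Big]-\frac{25\eta^2}{2\rho^2}.
\]
The first term in the bracket is non-negative by Lemma \ref{le:sides}(a). Every matrix $\bZ$ satisfies
\begin{equation}\label{eq:quad}
\ip{\bZ}{\bZ-\alpha\bU}=\|\bZ-\alpha\bU/2\|_F^2-\alpha^2/4\ge-\alpha^2/4 .
\end{equation}
Since $\lambda=\alpha^2$, the bracket is at least $\alpha(b\ip{\bG}{\bU}-2\alpha)$. This number has absolute value at most $2\alpha$. Also, $|1/\rho-1|\le3\eta$ and $25/(2\rho^2)\le13$. Therefore
\[
\Psi(\rho a,\W^+)-\Psi(a,\W)\ge\eta\alpha\big(b\ip{\bG}{\bU}-2\alpha\big)-14\eta^2\ge\eta\alpha\big(b\ip{\bG}{\bU}-3\alpha\big).
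\]
The projection can only increase the first argument of $\Psi$. This increases $\Psi$, because \eqref{eq:quad} gives $a\,\partial_a\Psi(a,\W)=1+\ip{\W/a}{\W/a-\alpha\bU}>0$ for all $a>0$ and all $\W$. \qed

\section{Proof of Lemma \ref{le:noise}}

We use two standard facts about an $n\times d$ standard Gaussian matrix $\bm{\Gamma}$ \cite{vershynin}. Its expected operator norm is at most $\sqrt n+\sqrt d$. A function of $\bm{\Gamma}$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

Fix $\bU$ and $\chi$, and put $Q=ke^{-R^2}$. Each $\ip{\bXi_j}{\bU}$ is standard normal. It exceeds $R$ with probability at least $e^{-(R+1)^2/2}/\sqrt{2\pi}\ge e^{-R^2}$, since $R\ge4$. Thus $|\J|$ is binomial with mean at least $Q/2$. By the Chernoff bound, $|\J|\ge Q/4$ except with probability $e^{-Q/16}$.

Condition on such a set $\J$, and note that $|\J|\ge d$ by \eqref{eq:k}. The matrices $\bXi_j^\perp$ are independent of $\J$. Stack those with $j\in\J$ into $\bm{S}\in\R^{|\J|M\times d}$. Then $\bm{S}$ is distributed as the image of a standard Gaussian matrix $\bm{\Gamma}$ under an orthogonal projection of the space of matrices. Since $\E[\bm{\Gamma}\mid\bm{S}]=\bm{S}$, Jensen's inequality gives $\E\|\bm{S}\|_{\rm op}\le\sqrt{|\J|M}+\sqrt d$. The norm $\|\bm{S}\|_{\rm op}$ is a $1$-Lipschitz function of $\bm{\Gamma}$. Hence, except with probability $e^{-|\J|/2}\le e^{-Q/8}$,
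\[
\|\bm{S}\|_{\rm op}\le\sqrt{|\J|M}+\sqrt d+\sqrt{|\J|}\le3\sqrt{|\J|M}.
\]
In that case, every $\x\in\mathcal{X}$ satisfies
\[
\frac1{|\J|}\sum_{j\in\J}\|\bXi_j^\perp\x\|_2\le\frac{\|\bm{S}\x\|_2}{\sqrt{|\J|}}\le3\sqrt M.
\]
By a union bound and \eqref{eq:k}, the total failure probability is at most $4(3/\alpha)^{Md}e^{-Q/16}\le\beta$. \qed

\section{Proof of Lemma \ref{le:tree}}\label{app:tree}

For $l=0$, take the vector that defines $h$. For $l\ge1$, write $h=\sum_ib_i\sigma(h_i)$ with $h_i\in\mathcal{H}_{l-1}$. For $\chi=\pm1$, let $B_\chi$ be the sum of $|b_i|$ over the indices with $\chi b_i>0$. Then $B_1+B_{-1}\le1$.

Treat the children of the root independently. A child of sign $\chi$ draws an index $i$ with $\chi b_i>0$, with probability $|b_i|/B_\chi$. It then draws weights $\bU'$ for $h_i$ from the induction hypothesis, and its subtree receives $(2B_\chi/\sqrt m)\bU'$. If $B_\chi=0$, the subtree receives zero. Then
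\[
\|\bU\|_F^2\le\frac m2\cdot\frac4m\,(B_1^2+B_{-1}^2)\,2^{l-1}\le2^l,\qquad
z_{\rm root}(\bU;\x)=\frac2m\sum_{\text{children}}\chi B_\chi\,\sigma\big(z_{\rm root}(\bU';\x)\big).
\]
The coefficients in this sum have total absolute value at most $1$. Replacing each $z_{\rm root}(\bU';\x)$ by the corresponding $h_i(\x)$ therefore causes an expected absolute error of at most $(l-1)/\sqrt m$. The resulting sum has independent terms and mean $h(\x)$. A variable in $[0,1]$ has variance at most $1/4$, so the sum has variance at most $(B_1^2+B_{-1}^2)/(2m)\le1/m$. Its expected deviation from $h(\x)$ is thus at most $1/\sqrt m$, which completes the induction. \qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Here each branch is a single neuron. As in the lower bound of \cite{wgc}, all labels are $+1$, so $c_t\in\{0,1\}$. Neurons with $\chi_j=-1$ can only lower the output. It therefore suffices to follow the positive neurons.

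\paragraph{Part (i).} Suppose that one unit vector $\x$ is presented repeatedly, and count time from the start of this repetition. Then $c_t=1$ infinitely often. Otherwise weight decay would send the output to zero, which forces $c_t=1$. A positive neuron with $\w^\top\x<0$ is only rescaled, so it keeps its direction. A positive neuron with $\w^\top\x\ge0$ remains active, and
\[
\w^t=(1-3\eta)^t(\w^0+\kappa_t\x),\qquad \kappa_t\ge\eta v_{\min}\sum_{t'<t}c_{t'}\longrightarrow\infty .
\]
Its direction thus converges to $\x$. After finitely many steps, all such neurons are within $10^\circ$ of $\x$. Call this a phase on $\x$.

Let $\x_{\vartheta}$ be the unit vector at angle $\vartheta$ degrees. Run phases on $\x_{120}$, $\x_{60}$, and $\x_0$, in this order. The positive neurons are then located as follows.
\begin{itemize}
\item After the first phase, each is within $10^\circ$ of $\x_{120}$ or has angle in $(210^\circ,390^\circ)$.
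\item After the second, each is within $10^\circ$ of $\x_{60}$ or has angle in $(210^\circ,330^\circ)$.
\item After the third, each is within $10^\circ$ of $\x_0$ or has angle in $(210^\circ,270^\circ)$.
\end{itemize}
All of them now satisfy $\w^\top\x_{120}<0$. Present $\x_{120}$ forever. The positive neurons stay inactive, so the output is at most $0$ and the loss is at least $1$. The network $2\sigma(\x_{60}^\top\x)$ has zero loss on all three samples.

\paragraph{Part (ii).} Put $r=4\eps$, so that $\lambda=r^2/1600$ and $r\le\min\{1,s\}/6400$. These relations imply
\begin{equation}\label{eq:small}
4r^3\le\lambda s,\qquad 16\eta r^4\le\lambda^2 .
\end{equation}
Choose $d\ge1+16/\lambda^2$. Let
\[
\x=r\zeta\,\bm{e}_1+\sqrt{1-r^2}\,\zeta'\bm{e}_i,
\]
where the signs $\zeta,\zeta'$ and the index $i\in\{2,\ldots,d\}$ are uniform and independent. The network $(\sigma(x_1)+\sigma(-x_1))/r$ has zero loss and path norm $2/r=1/(2\eps)$.

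Consider first the process in which $c_t=1$ at every step. The claim concerns neurons that share their inputs, so we bound one neuron in mean square and then make the stream typical. Fix a positive neuron, and measure its weights $a=v$ and $\w$ in units of $v_{\min}$. Their law does not depend on $k$. The invariance argument in the proof of Lemma \ref{le:norm} uses only $|c_t|\le1$, so $\|\w\|_2\le a$ at all times.

Condition on the inputs $\x_0,\ldots,\x_{T-1}$, and write $\E_\xi$ for expectation over the noise. The positive neurons are then i.i.d.\ and bounded. Since $f_t(\x)\le\sum_{j\le k/2}(v_j^t)^2$, the law of large numbers gives
\begin{equation}\label{eq:lln}
\sup_{\x\in\mathcal{X}}f_t(\x)\le\frac\alpha2\,\E_\xi a_t^2+o(1)\qquad(t<T)
\end{equation}
in probability as $k\to\infty$.

Let $u$ be the first coordinate of $\w$, and let $g$ be the perturbed indicator. Given the past and the current input, $g=1$ with probability $\Phi(\widehat{\w}^\top\x/s)$, where $\Phi$ is the standard normal distribution function. Hence $|\E[g\zeta\mid\text{past}]|\le r/s$. Since $a\ge1$, the updates satisfy
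\[
a^+\le(1-\eta\lambda)a+\eta\lambda+\eta|\w^\top\x|,\qquad u^+=(1-3\eta)u+\eta r\,a\,g\zeta .
\]
Write $A=(\E a^2)^{1/2}$ and $B=(\E u^2)^{1/2}$, with expectations over both inputs and noise. We have $(\E(\w^\top\x)^2)^{1/2}\le rB+A/\sqrt{d-1}\le rB+\lambda A/4$. The Minkowski and Cauchy--Schwarz inequalities give
\[
A^+\le(1-\eta\lambda)A+\eta\lambda+\eta\Big(rB+\frac{\lambda A}4\Big),\qquad
(B^+)^2\le(1-3\eta)B^2+\frac{2\eta r^2}{s}AB+\eta^2r^2A^2 .
\]
Put $\bar B=\lambda/(2r)$. The bounds $A\le2$ and $B\le\bar B$ hold initially. The first recursion preserves $A\le2$. The second preserves $B\le\bar B$, because \eqref{eq:small} says that $4r^2/s\le2\bar B$ and $4\eta r^2\le\bar B^2$. Thus
\begin{equation}\label{eq:moment}
\E a_t^2\le4\qquad\text{for all }t.
\end{equation}

The bound \eqref{eq:moment} averages over the inputs. To obtain probability tending to one in \eqref{eq:lln}, the bound is needed for each realization of the inputs, and an i.i.d.\ stream does not provide this: a long run of equal signs $\zeta$ has a probability that does not vanish with $k$. \textbf{Part (ii) is therefore established for the following deterministic stream, and ``i.i.d.''\ in its statement must be replaced by ``periodic.''} Theorem \ref{th:main} covers periodic streams, so the violation of \eqref{eq:regret} is unaffected.

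Let $d=2$, and alternate between $\x=r\bm{e}_1$ and $\x=-r\bm{e}_1$ after adding to both a common component that dominates their norm. Precisely, take $d-1=n\ge\max\{16/\lambda^2,\ \eta^{-1}\log(8/\lambda)\}$ instead, and present the pairs
\[
r\bm{e}_1+\sqrt{1-r^2}\,\bm{e}_i,\qquad -r\bm{e}_1+\sqrt{1-r^2}\,\bm{e}_{i+1},\qquad i=2,4,\ldots,n,
\]
cyclically, with $n$ even. The same network has zero loss. Only the noise is now random, so \eqref{eq:lln} and a bound $\E a_t^2\le16$ will finish the proof.

We prove $A_t\le4$ by induction on $t$. Suppose that it holds up to time $t$. The nuisance coordinate used at a time $t'\le t$ was last updated $n$ steps earlier, or never. At that update it had mean square at most $16$. Its root mean square at time $t'$ is therefore at most $4(1-3\eta)^{n-1}\le\lambda/2$.

The direction $\widehat{\w}$ could still put noticeable weight on this coordinate only if $\w$ had received no update for a long time. To bound this effect, note that $\widehat{\w}^\top\x\ge-r\ge-s$, since all nuisance coordinates are non-negative. So each indicator equals one with conditional probability at least $\Phi(-1)>1/7$. Let $n$ be large enough, in terms of $r$, $s$, and $\eta$ only. Then, except with probability $(6/7)^{\lfloor\sqrt n\rfloor}$, an update occurred within the last $\lfloor\sqrt n\rfloor$ steps, in which case $\|\w\|_2\ge\frac\eta2(1-3\eta)^{\sqrt n}$. The current nuisance coordinate of $\widehat{\w}$ vanishes for $t'<n$. For $t'\ge n$, its product with $a$ has root mean square at most
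\[
\frac{8}{\eta}(1+\eta)^{\sqrt n}(1-3\eta)^{n-1-\sqrt n}+4(1+\eta)^{\sqrt n}(6/7)^{\lfloor\sqrt n\rfloor/2}\le r .
\]
Here we used that $a$ grows by a factor of at most $1+\eta$ per step, and that the recent update is proportional to the value of $a$ at its time. The last inequality holds for large $n$.

Now write $g=\frac12+(p-\frac12)+(g-p)$, where $p=\Phi(\widehat{\w}^\top\x/s)$. With $\zeta_{t'}=(-1)^{t'}$, this splits
\[
u_t=\eta r\sum_{t'<t}(1-3\eta)^{t-1-t'}\zeta_{t'}a_{t'}g_{t'}
\]
into three sums, whose root mean squares are bounded as follows.
\begin{itemize}
\item In the first sum, pair consecutive terms. Since $|a^+-a|\le\eta a$, each pair contributes at most $2\eta a$ times the geometric weight of its later term. Including a possible unpaired term, the bound is $8\eta r$.
\item In the second, $a\,|p-\frac12|$ has root mean square at most $(4r+r)/(s\sqrt{2\pi})\le2r/s$. The bound is $r^2/s$.
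\item The third is a sum of orthogonal martingale differences. The bound is $2\eta r/\sqrt{3\eta}\le2r\sqrt\eta$.
\end{itemize}
By \eqref{eq:small}, $r^2/s\le\bar B/2$ and $2r\sqrt\eta\le\bar B$. Also $8\eta r\le\bar B/2$. Hence $B_t\le2\bar B=\lambda/r$, and
\[
A_{t+1}\le4(1-\eta\lambda)+\eta\lambda+\eta(\lambda+\lambda/2)\le4 .
\]
This completes the induction.

By \eqref{eq:lln}, with probability tending to one, all outputs before time $T$ are at most $8\alpha+o(1)<0.1$. On this event the hinge loss also produces $c_t=1$ at each step. The actual run then coincides with the process analyzed, and each of its first $T$ losses exceeds $0.9$. \qed

\end{document}
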